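# Size bounds for guaranteed abstractions of reaction-diffusion equations using Lie brackets and nilpotent groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many vertices a finite graph needs in order to follow, within distance $E$, every trajectory of a spatially discretized reaction-diffusion equation whose boundary control switches with period $\tau$. In dimension $M$, the uniform grid used by Le Coënt and Fribourg has on the order of $(\tau E)^{-M}$ vertices. We fix a polynomial system with rational coefficients and a negative one-sided Lipschitz constant on an invariant cube, and let $\tau\to0$ with $E=\tau^\beta$. We show that the size of the grid is optimal, up to a constant factor, if and only if $\beta$ is an *integer* and the Lie brackets of length $\beta+1$ span $\mathbb R^M$ at some point. For every other $\beta>0$, a power of $\tau$ can be saved. We also find the optimal order on an interval to the left of each such integer. For the bistable example of Le Coënt and Fribourg, the grid is optimal exactly when $\beta\in\{4,5,6,\dots\}$.

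## 1 Introduction

### 1.1 Guaranteed control on a grid

Finite differences turn a boundary-controlled reaction-diffusion equation into a system of $M$ ordinary differential equations. When the control takes $m$ values and changes with period $\tau$, there are $m^k$ control patterns over a horizon $T=k\tau$. Le Coënt and Fribourg [1] search among them by dynamic programming on a graph. Its vertices are the centers of cells of radius $\varepsilon$, and the state is rounded to a center after each period. Assuming a negative one-sided Lipschitz (OSL) constant, they give the error bound $(2k+1)\varepsilon$.

An error $E$ over a fixed horizon thus calls for $\varepsilon$ of order $\tau E$, hence for about $(\tau E)^{-M}$ vertices. The symbolic models of Girard, Pola and Tabuada [2] have the same size and are valid for all time. Covering the state space at scale $E$ takes only about $E^{-M}$ points. We ask whether the additional factor $\tau^{-M}$ is necessary.

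### 1.2 Smaller abstractions

It is suggested in [1] to apply $p$ modes in a row before rounding. The cells can then be $p$ times larger, but there are $m^p$ "extended modes". Multirate models [3] make the same trade, which for fixed $M$ gains only a constant factor. Models whose states are mode sequences [4] need no grid, but their size is exponential in $1/\tau$.

We show that, away from the exceptional precisions described below, a number of modes polynomial in $1/\tau$ can be applied between two coarse roundings without the cost $m^p$. The construction adapts the Rokhlin towers of ergodic theory [5].

### 1.3 Lower bounds

Delimpaltadakis and Gleizer [6] bound the size of abstractions of autonomous systems by rate-distortion theory. The work closest to our lower bound is that of Wang [7] on deterministic approximate counting. He proves that a layered graph which approximates the letter counts of a word of length $k$ over $m$ letters, within a small multiple of $k$, needs width of order $k^{m-1}$ for fixed $m$. In our setting this corresponds to constant vector fields.

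We borrow his labelling of vertices by bounding boxes, which extends the interval labels of [8]. We combine it with a telescoping argument of the kind used for chasing nested convex bodies [9], and with the words that Mal'cev used to describe nilpotent semigroups [10].

### 1.4 Resonant precisions

Call an integer $j\ge1$ *resonant* if the Lie brackets of length $j+1$ of the modes span $\mathbb R^M$ at some point. Fix a polynomial system with rational coefficients and a negative OSL constant on an invariant cube, and let $E=\tau^\beta$ with $\tau\to0$. We prove the following.

- If $\beta$ is a resonant integer, every graph of precision $E$ needs on the order of $(\tau E)^{-M}$ vertices, even if its vertices and edges are arbitrary and vary with time.
- If $\beta$ is slightly below a resonant integer $j$, the optimal order is $E^{-M(1+1/j)}$.
- For every $\beta>0$ that is not a resonant integer, a time-invariant graph improves on the grid by a power of $\tau$.

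To our knowledge, neither a lower bound matching the grid nor this dependence on $\beta$ was known. The lower bounds concern graphs that follow *every* pattern, as those of [1,2] do. They do not concern other ways of computing an optimal value.

Sections 2.1 and 2.2 define the systems and the graphs, and Section 2.3 relates patterns to brackets. The lower bound is in Section 2.4 and the upper bound in Section 2.5. Section 2.6 treats the bistable equation, and Section 3 concludes.

## 2 Minimal Abstractions of Reaction-Diffusion Equations

### 2.1 Domain discretization

Consider $\partial_t\mathbf y=\sigma\partial_x^2\mathbf y+f(\mathbf y)$ on $[0,L]$, with boundary values $u=(u_0,u_L)$ in a finite set $U\subset[0,1]^2$. With $h=L/(M+1)$ and $a=\sigma/h^2$, the discretized system is
$$\dot y_i=a(y_{i-1}-2y_i+y_{i+1})+f(y_i)\quad(1\le i\le M),\qquad y_0=u_0,\quad y_{M+1}=u_L. \tag{1}$$
We write it as $\dot y=f_u(y)$, put $S=[0,1]^M$, and assume throughout:

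**(H)** The fields $f_u$ are polynomial with rational coefficients, $S$ is forward invariant under each of them, and for some $\lambda<0$,
$$\langle f_u(y)-f_u(y'),y-y'\rangle\le\lambda\|y-y'\|^2\qquad(u\in U,\ y,y'\in S).$$

In particular, the flow of each mode contracts distances in $S$ by the factor $e^{\lambda t}$. Sections 2.2–2.5 use only (H), so they apply to any such finite family of fields.

Constants $c,C>0$ may change from line to line. They depend on the system and on fixed orders such as $j$, but not on $\tau$, $E$ or the parameter $R$ used later. We write $\asymp$ for equality up to such constants, and take $0<\tau,E\le1$.

A *pattern* is a word over $U$. A *signed word* may also contain letters $u^{-1}$, which stand for the fields $-f_u$. We denote by $\Phi^t_w$ the map obtained by following each letter of $w$ for time $t$, from left to right, and put $\Phi_w=\Phi_w^\tau$. To define these maps globally, we cut the fields off smoothly outside $S^+=[-1,2]^M$.

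### 2.2 Finite graphs

**Definition 1.** A *graph* of horizon $k$ consists of finite layers $Q_0,\dots,Q_k$, a map $\iota:S\to Q_0$, maps $next_n^u:Q_n\to Q_{n+1}$, and a label $z(q)\in\mathbb R^M$ for each vertex $q$. Its *width* is $\max_n|Q_n|$.

A point $y\in S$ and a pattern $w$ of length $n\le k$ determine a *run* from $\iota(y)$ to a vertex $q\in Q_n$. The graph has *precision* $E$ if $\|z(q)-\Phi_w(y)\|\le E$ for all such $y$ and $w$. It is *stationary* if $k=\infty$ and its layers, edges and labels do not depend on $n$.

Let $W(\tau,E)$ be the least width of a graph of precision $E$ and horizon $\lceil1/\tau\rceil$. Let $N(\tau,E)$ be the least width of a stationary graph of precision $E$. The least width for any horizon $T\ge1$ lies between these two numbers. We will bound $W$ from below and $N$ from above. The grid gives the following known bound.

**Proposition 1** (cf. [1,2]). $W(\tau,E)\le N(\tau,E)\le C(\tau E)^{-M}$.

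*Proof.* Take cells of radius at most $\varepsilon=(1-e^{\lambda\tau})E$, and round $\Phi_u(z)$ to the nearest center. An error at most $E$ becomes at most $e^{\lambda\tau}E+\varepsilon=E$ after one step. ∎

*Remark 1.* Dynamic programming on a graph of precision $E$ gives the value $\min_{w\in U^k}\|\Phi_w(y)-y_f\|$ within $E$, and a pattern whose cost is within $2E$ of this value. Moreover, a finite $E$-approximately bisimilar model in the sense of [2] gives a stationary graph of precision $E$: select one successor for each state and mode. Our lower bound therefore covers these models.

### 2.3 Patterns and Lie brackets

We identify vector fields with derivations and write $[X,Y]=XY-YX$.

**Definition 2.** Let $\mathfrak g_1$ be the real span of the $f_u$, and let $\mathfrak g_{n+1}$ be the real span of the fields $[X,f_u]$ with $X\in\mathfrak g_n$. For $j\ge1$, put
$$n_j=\max_{y\in\mathbb R^M}\dim\{X(y):X\in\mathfrak g_{j+1}\}.$$
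The integer $j$ is *resonant* if $n_j=M$.

Only brackets of length exactly $j+1$ enter this definition. By the Jacobi identity, $[\mathfrak g_n,\mathfrak g_{n'}]\subset\mathfrak g_{n+n'}$.

To a signed word $w=u_1^{\pm1}\cdots u_l^{\pm1}$ we associate the formal series of operators
$$\mathbf T_w=e^{\pm tf_{u_1}}\cdots e^{\pm tf_{u_l}}=\sum_{i\ge0}t^i\,\mathbf T_{w,i}.$$
Let $P_{w,i}$ be the polynomial field obtained by applying $\mathbf T_{w,i}$ to the coordinate functions.

**Lemma 1.** *Fix $j\ge1$.*

1. *For $i\le j$, the fields $P_{w,i}$ have bounded degree, and their coefficients have a common denominator independent of $w$. Also $\|P_{w,i}\|_{C^1(S^+)}\le C|w|^i$.*
2. *For $y\in S$, $\ \big\|\Phi_w^t(y)-y-\sum_{i=1}^jt^iP_{w,i}(y)\big\|\le C(|w|t)^{j+1}$.*
3. *We have $\mathbf T_w\equiv\mathbf T_{w'}$ modulo $t^{j+1}$ if and only if $P_{w,i}=P_{w',i}$ for all $i\le j$. In that case $P_{w,j+1}-P_{w',j+1}\in\mathfrak g_{j+1}$.*

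*Proof.* By the multinomial formula, $i!\,\mathbf T_{w,i}$ is an integer combination of products of $i$ derivations $f_u$, with coefficients of total absolute value at most $|w|^i$. This gives 1.

For 2, iterate $j+1$ times the identity $\varphi(y(s))=\varphi(y)+\int_0^s(\pm f_{u(r)}\varphi)(y(r))\,dr$ along the trajectory.

The equivalence in 3 holds because $\mathbf T_w$ is an algebra homomorphism, so it is determined by its action on the coordinates. By the Baker–Campbell–Hausdorff formula, $\log\mathbf T_w=\sum_it^iZ_{w,i}$ with $Z_{w,i}\in\mathfrak g_i$. Congruence modulo $t^{j+1}$ gives $Z_{w,i}=Z_{w',i}$ for $i\le j$. Hence $\mathbf T_{w,j+1}-\mathbf T_{w',j+1}=Z_{w,j+1}-Z_{w',j+1}$. ∎

The next lemma produces small displacements in all directions, without running time backwards.

**Lemma 2.** *Let $j$ be resonant. There are an interior point $y_*$ of $S$, a polynomial $M\times M$ matrix $\mathbf X(y)$ invertible at $y_*$, and patterns $\omega_s$, $s\in\{-1,0,1\}^M$, of a common length $\ell$, such that*
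$$\|\Phi^t_{\omega_s}(y)-\Phi^t_{\omega_0}(y)-t^{j+1}\mathbf X(y)s\|\le Ct^{j+2}\|s\|_1\qquad(y\in S).$$

*Proof.* Say that a field $X$ is *realized at order $n$* if two patterns $w,w'$ of equal length satisfy $\mathbf T_w-\mathbf T_{w'}=t^nX+O(t^{n+1})$. The pair $(uu',u'u)$ realizes $[f_u,f_{u'}]$ at order 2.

Suppose $(w,w')$ realizes $X$ at order $n$, and put $\Delta=\mathbf T_w-\mathbf T_{w'}$. For any pattern $\pi$,
$$\mathbf T_{w\pi w'}-\mathbf T_{w'\pi w}=\Delta\mathbf T_\pi\mathbf T_{w'}-\mathbf T_{w'}\mathbf T_\pi\Delta=t^{n+1}[X,P_{w',1}+P_{\pi,1}]+O(t^{n+2}).$$
Taking $\pi=u$ and then $\pi$ empty shows that $[X,f_u]$ is a difference of two fields realized at order $n+1$. By induction, the span of the fields realized at order $j+1$ contains $\mathfrak g_{j+1}$.

We can thus choose $X_1,\dots,X_M$, realized at order $j+1$ by pairs $(w_i,w_i')$, whose determinant is a nonzero polynomial. Let them be the columns of $\mathbf X$, and choose an interior point $y_*$ where the determinant does not vanish.

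Form $\omega_s$ by concatenating, for $i=1,\dots,M$, the block $w_i'w_i'$, $w_iw_i'$ or $w_iw_i$, according as $s_i$ is $-1$, $0$ or $1$. Replacing one factor at a time gives
$$\mathbf T_{\omega_s}-\mathbf T_{\omega_0}=t^{j+1}\sum_is_iX_i+O(t^{j+2}).$$
Lemma 1(2), applied at order $j+1$, concludes. ∎

### 2.4 Size lower bound

One might hope to design a graph whose rounding errors cancel each other. The following lemma shows that any graph of precision $E$ can be relabelled so that the *norms* of its rounding errors sum to $O(E)$.

**Lemma 3.** *Consider a graph of precision $E$. One can assign a point $p(q)\in S$ to each vertex visited by a run so that $\|p(\iota(y))-y\|_\infty\le2E$ for all $y\in S$, and every run $q_0,\dots,q_n$ with modes $u_1,\dots,u_n$ and $n\tau\le1$ satisfies*
$$\sum_{i=1}^{n}\big\|p(q_i)-\Phi_{u_i}(p(q_{i-1}))\big\|_1\le CE .$$

*Proof.* Treat the layers as disjoint. Let $\mathcal C(q)$ be the set of exact states $\Phi_w(y)$ of all runs ending at $q$. It has diameter at most $2E$. Let $p(q)$ and $p^+(q)$ be the lower and upper corners of its bounding box, and put $b(q)=\|p^+(q)-p(q)\|_1\le2ME$. The first assertion follows.

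Let $q'$ be the successor of $q$ under $u$, and put $v=\Phi_u(p(q))-p(q)$. The map $\Phi_u-\mathrm{id}$ is $C\tau$-Lipschitz. So $\Phi_u$ moves every point of $\mathcal C(q)$ by $v$, up to an error $\mu=C\tau E$ in each coordinate. Since $\Phi_u(\mathcal C(q))\subset\mathcal C(q')$, the two vectors
$$p(q)+v+\mu\mathbf 1-p(q')\qquad\text{and}\qquad p^+(q')-p^+(q)-v+\mu\mathbf 1$$
have nonnegative coordinates. These $2M$ coordinates add up to $b(q')-b(q)+2M\mu$. Therefore
$$\|p(q')-\Phi_u(p(q))\|_1\le b(q')-b(q)+3M\mu .$$
Summing along the run gives at most $2ME+3Mn\mu\le CE$. ∎

**Theorem 1.** *Assume (H) and let $j$ be resonant. For all sufficiently small $\tau$ and $E$,*
$$W(\tau,E)\ \ge\ c\,\max(\tau,E^{1/j})^{-M(j+1)}.$$

*Proof.* We steer the points $p(q)$ of Lemma 3 towards a reference trajectory. The graph can oppose this only by a total amount $CE$.

Take $y_*,\mathbf X,\omega_s,\ell$ from Lemma 2, and put $\mathbf X_*=\mathbf X(y_*)$. Choose a ball $B\subset S$ around $y_*$ and $T_0\in(0,1]$ such that every state $y$ reached from $B$ by time $T_0$ satisfies
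$$\|\mathbf X_*^{-1}\mathbf X(y)-I\|_{1\to1}\le\tfrac14 .$$
Let $K$ be a constant to be fixed below, and let $\delta$ be the least multiple of $\tau$ with $\delta^j\ge KE$. Put $r=\delta^{j+1}$ and $J=\lfloor T_0/(\ell\delta)\rfloor$. For small $\tau$ and $E$, the number $\delta$ is small and $J\ge T_0/(2\ell\delta)$.

A *round* applies some $\omega_s$ with each letter repeated $\delta/\tau$ times. Its exact effect is $\Psi_s=\Phi^\delta_{\omega_s}$.

Fix $y\in B$ and define the reference trajectory $x_n=\Psi_0^n(y)$. We build a run from $\iota(y)$ in $J$ rounds. Let $p_n$ be the point assigned to the vertex reached after $n$ rounds, and put $\xi_n=\mathbf X_*^{-1}(p_n-x_n)$. In the next round use the vector $s_n$ with coordinates
$$s_{n,i}=\begin{cases}-\operatorname{sign}\xi_{n,i}&\text{if }|\xi_{n,i}|\ge r,\\0&\text{otherwise.}\end{cases}$$
Then $\|\xi_n+rs_n\|_1=\|\xi_n\|_1-r\|s_n\|_1$.

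Let $d_n$ be the sum of the errors of Lemma 3 during this round, so that $\sum_nd_n\le CE$. We have
$$\begin{aligned}
p_{n+1}-\Psi_{s_n}(p_n)&=O(d_n),\\
\Psi_{s_n}(p_n)-\Psi_{s_n}(x_n)&=p_n-x_n+O(\delta\|p_n-x_n\|),\\
\Psi_{s_n}(x_n)-x_{n+1}&=r\mathbf X(x_n)s_n+O(\delta r\|s_n\|_1).
\end{aligned}$$
Add these lines and multiply by $\mathbf X_*^{-1}$. For small $\delta$ we get
$$\|\xi_{n+1}\|_1+\tfrac r2\|s_n\|_1\le(1+C\delta)\|\xi_n\|_1+Cd_n. \tag{2}$$
Since $J\delta\le1$ and $\|\xi_0\|_1\le CE$, Gronwall's inequality gives $\|\xi_n\|_1\le CE$ for $n\le J$. Summing (2) then gives $r\sum_{n<J}\|s_n\|_1\le C_*E$, with $C_*$ independent of $K$.

So at most $C_*E/r\le C_*/(K\delta)$ rounds have $s_n\neq0$. With $K=4C_*\ell/T_0$, this is at most $J/2$. In all other rounds, $\|x_n-p_n\|\le Cr$.

Let $A_n$ be the union of the balls of radius $Cr$ around the points $p(q)$ of the layer reached after $n$ rounds. This set does not depend on $y$. We have shown that every $y\in B$ belongs to $\Psi_0^{-n}(A_n)$ for at least $J/2$ indices $n<J$. The maps $\Psi_0^{-n}$ are uniformly Lipschitz. For a graph of width $W$, integration over $B$ therefore yields
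$$\tfrac J2\operatorname{vol}(B)\le\sum_{n<J}\operatorname{vol}\Psi_0^{-n}(A_n)\le CJWr^M .$$
Hence $W\ge cr^{-M}$. Finally, $\delta\le\tau+(KE)^{1/j}$. ∎

*Remark 2.* Let $j$ be resonant, $\tau=1/k$ and $\varepsilon=C_1k^{-j-1}$. If $C_1$ is a large constant and $k$ is large, the grid of radius $\varepsilon$ has fewer than $W(\tau,k^{-j})$ cells. Hence *no* graph of that width has precision $k^{-j}=k\varepsilon/C_1$. As a general bound on the trajectory error, $O(k\varepsilon)$ cannot be improved.

*Remark 3.* Suppose only that, for a fixed horizon $T\ge1$, the final labels give the cost $\|\Phi_w(y)-y_f\|$ within $E$ for every pattern and all $y,y_f\in S$. Taking $y_f=\Phi_w(y)$ shows that the final labels have precision $E$. Two runs that meet at a vertex, and then use the same modes, have exact endpoints within $2E$. By Gronwall's inequality backwards in time, their exact states were within $C_TE$ when they met. After relabelling, the graph has precision $C_TE$. So Theorem 1 still applies, with a constant depending on $T$.

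### 2.5 Size upper bound

Fix $j\ge1$. Let $\Gamma$ be the group of the series $\mathbf T_w$ modulo $t^{j+1}$, where $w$ ranges over signed words. It is finitely generated. It is also nilpotent, because an iterated commutator of $n$ elements has the form $1+O(t^n)$.

We call the image of $w$ in $\Gamma$ its *class*. For $g\in\Gamma$, fix a shortest signed word $\bar g$ of class $g$, and put $|g|=|\bar g|$ and $\Gamma(R)=\{g:|g|\le R\}$. We use two classical results.

- **Growth** (Bass [11], Guivarc'h [12]). For a finitely generated nilpotent group, there is an integer $D\ge0$ with $|\Gamma(R)|\asymp R^D$ for $R\ge1$.
- **Remez inequality** (Brudnyi and Ganzburg [13]). If $P$ is a polynomial of degree at most $d$ and $A\subset S^+$ has positive volume, then $\sup_{S^+}|P|\le(4M\operatorname{vol}S^+/\operatorname{vol}A)^d\sup_A|P|$.

**Proposition 2.** *Assume (H). There are constants $\alpha,C_0\ge1$ with the following property. Let $R\ge2$ be an integer such that*
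$$R^\alpha\max(\tau,E\tau^{1-j})\le1. \tag{3}$$

*(a) If $(R\tau)^j\le E$, then $N(\tau,C_0E)\le C\,R^{-M}(\tau E)^{-M}$.*

*(b) If $(R\tau)^{j+2}\le\tau E$, then $N(\tau,C_0E)\le C\,R^{\,n_j-M}(\tau E)^{-M}$.*

*Proof.* Put $\eta=\tau E$, and let
$$\rho=R\eta\ \text{ in case (a)},\qquad \rho=R\max\big(\eta,(R\tau)^{j+1}\big)\ \text{ in case (b)}.$$
In both cases,
$$(R\tau)^{j+1}\le\rho\le R^{j+2-\alpha}\tau^j,\qquad\tau\rho\le\eta. \tag{4}$$
As $R\ge2$, increasing $\alpha$ absorbs any fixed constant. In particular $R\tau$ and $\rho$ are as small as we wish. The signed words used below have length $O(R)$, so we may assume that their maps are 2-Lipschitz and move points by at most $1/2$.

*Step 1: centers.* Choose points of $S$ one after another, as long as possible, requiring each new point $x$ to satisfy
$$\|x-\Phi_w(x')\|>4\rho\quad\text{for all earlier }x'\text{ and all signed words with }|w|\le2R .$$
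The empty word shows that these points are $4\rho$-separated, so the process stops with a finite set $\mathcal X$. It has two properties.

- (P1) Each $y\in S$ is within $4\rho$ of some $\Phi_w(x)$ with $x\in\mathcal X$ and $|w|\le2R$.
- (P2) For distinct $x,x'\in\mathcal X$ and $|w|,|w'|\le R$, we have $\|\Phi_w(x)-\Phi_{w'}(x')\|>2\rho$.

Property (P1) is maximality. If (P2) failed, with $x$ the later point, applying the 2-Lipschitz map $\Phi_w^{-1}$ would contradict the choice of $x$.

*Step 2: there are few centers.* We claim that
$$|\mathcal X|\le C\rho^{-M}R^{-D}. \tag{5}$$
Let $\mathcal P$ be the set of nonzero polynomials that occur as a component of $P_{\bar g,i}-P_{\bar g',i}$, with $g,g'\in\Gamma(R)$ and $i\le j$. Then $|\mathcal P|\le CR^{2D}$. By Lemma 1(1), these polynomials have degree at most a fixed $d\ge1$ and a fixed common denominator. Hence $\sup_{S^+}|P|\ge c$ for all $P\in\mathcal P$.

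Put $\alpha_0=3Dd$. Call $x\in\mathcal X$ *good* if $|P(x)|\ge R^{-\alpha_0}$ for all $P\in\mathcal P$, and *bad* otherwise.

Each $P\in\mathcal P$ is $CR^j$-Lipschitz on $S^+$. By (4), for large $\alpha$, the ball of radius $\rho$ around a bad center lies in
$$\bigcup_{P\in\mathcal P}\{y\in S^+:|P(y)|\le2R^{-\alpha_0}\}.$$
By the Remez inequality, this set has volume at most $CR^{2D-\alpha_0/d}=CR^{-D}$. The balls are disjoint, so the number of bad centers satisfies the bound (5).

Now let $x$ be good, and let $g\ne g'$ in $\Gamma(R)$. By Lemma 1(3), there is a least $i\le j$ with $P_{\bar g,i}\ne P_{\bar g',i}$. For large $\alpha$, Lemma 1(2), (3) and (4) give
$$\|\Phi_{\bar g}(x)-\Phi_{\bar g'}(x)\|\ge\tau^iR^{-\alpha_0}-C(R\tau)^{i+1}\ge\tfrac12\tau^jR^{-\alpha_0}>2\rho .$$
Together with (P2), this shows that the balls of radius $\rho$ around the points $\Phi_{\bar g}(x)$, for $x$ good and $g\in\Gamma(R)$, are disjoint. They lie in $S^+$, and $|\Gamma(R)|\ge cR^D$. This proves (5).

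*Step 3: the graph.* For $x\in\mathcal X$, put $H_x=\{0\}$ in case (a) and $H_x=\{X(x):X\in\mathfrak g_{j+1}\}$ in case (b). Take a cubic lattice $\Lambda'_x$ of mesh $\eta$ in $H_x$, and a cubic lattice $\Lambda''_x$ of mesh $R\eta$ in $H_x^\perp$. Put $\Lambda_x=\Lambda'_x+\Lambda''_x$. We use triples
$$(x,g,v),\quad x\in\mathcal X,\ g\in\Gamma(3R),\ v\in\Lambda_x,\qquad\text{with label }\ \Phi_{\bar g}(x)+v .$$

For $y\in S$, take $x$ and $w$ from (P1). Let $g$ be the class of $w$, and let $v$ be a point of $\Lambda_x$ nearest to $y-\Phi_{\bar g}(x)$. Set $\iota(y)=(x,g,v)$. Then $|g|\le2R$, and the label is within $CR\eta$ of $y$. Also $\|v\|\le C\rho$, since $\|\Phi_w(x)-\Phi_{\bar g}(x)\|\le C(R\tau)^{j+1}$.

To apply a mode $u$ to $(x,g,v)$, let $g'$ be the class of $\bar gu$, and put
$$\zeta=\Phi_{\bar gu}(x)-\Phi_{\bar g'}(x),\qquad v'=v+(\text{a point of }\Lambda'_x\text{ nearest to }\zeta).$$
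If $|g'|<3R$, the successor is $(x,g',v')$. If $|g'|=3R$, we *restart*: the successor is $\iota(y')$, where $y'$ is the point of $S$ nearest to the label of $(x,g',v')$.

All choices are fixed once and for all. The vertices are the triples visited by some run. The resulting graph is stationary.

*Step 4: its size.* Restarts divide a run into *epochs*. A completed epoch has at least $R$ steps, since $|g|$ rises from at most $2R$ to $3R$.

Every epoch also has at most $CR$ steps. To see this, fix an interior point $y^\circ$ of $S$ and put $\chi(g)=-\operatorname{div}P_{\bar g,1}(y^\circ)$. This function is additive on $\Gamma$, and $|\chi(g)|\le C|g|$. By (H), each mode increases it by at least $M|\lambda|$.

In case (a), $v$ is constant during an epoch. In case (b), each step changes it by at most $2\|\zeta\|\le C(R\tau)^{j+1}$. So $\|v\|\le C\rho$ at every vertex. For a given $x$, there are thus at most $C(\rho/\eta)^MR^{\dim H_x-M}$ values of $v$. By (5), $|\mathcal X|\,|\Gamma(3R)|\le C\rho^{-M}$. Multiplying gives the claimed sizes.

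*Step 5: its precision.* Consider an epoch that starts at $\iota(y)$, and let $w$ be the pattern read so far in this epoch. We claim that the current label, before any restart, is within $CR\eta$ of $\Phi_w(y)$.

In case (a), write $\iota(y)=(x,g,v)$ and let $g'$ be the class of $\bar gw$. The words $\bar gw$ and $\bar g'$ have length $O(R)$ and the same class. Hence
$$\Phi_w(y)=\Phi_{\bar gw}(x)+O(\rho)=\Phi_{\bar g'}(x)+v+O\big(\rho+(R\tau)^{j+1}\big),$$
and the error is $O(R\eta)$.

In case (b), Lemma 1(2,3) shows that $\zeta$ is within $C(R\tau)^{j+2}\le C\eta$ of $H_x$, hence within $C\eta$ of $\Lambda'_x$. Moreover,
$$\Phi_u\big(\Phi_{\bar g}(x)+v\big)=\Phi_{\bar g'}(x)+\zeta+v+O(\tau\rho).$$
By (4), each step makes an error at most $C\eta$. The initial error is at most $CR\eta$ and there are at most $CR$ steps, so the claim follows.

Now let the successive epochs of a run start at $\iota(y^0),\iota(y^1),\dots$, where $y^0$ is the initial state. Let $\epsilon_i$ be the distance from $y^i$ to the exact state at that time, so $\epsilon_0=0$. Projection onto $S$ does not increase distances to points of $S$. The claim and the contraction in $S$ therefore give
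$$\epsilon_{i+1}\le e^{\lambda R\tau}\epsilon_i+CR\eta .$$
Thus $\epsilon_i\le CR\eta/(1-e^{\lambda R\tau})\le CE$. Within each epoch, the error is at most $\epsilon_i+CR\eta\le C_0E$. ∎

**Theorem 2.** *Assume (H), let $E=\tau^\beta$, and let $\tau$ be sufficiently small.*

1. *If $j$ is resonant, there is $c_j\in(0,1)$ such that, uniformly for $\beta\in[j-c_j,j]$,*
$$W(\tau,E)\asymp N(\tau,E)\asymp E^{-M(1+1/j)}.$$
*For $\beta=j$, this is the order $(\tau E)^{-M}$ of the grid.*
2. *If a fixed $\beta>0$ is not a resonant integer, there is $\gamma=\gamma(\beta)>0$ such that*
$$W(\tau,E)\le N(\tau,E)\le C\,\tau^{\gamma}(\tau E)^{-M}.$$

*Proof.* We apply Proposition 2 with $E'=E/C_0$ in place of $E$.

1. The lower bound is Theorem 1. For the upper bound, put $c_j=j/(\alpha+j)$ and $R=\lfloor (E')^{1/j}/\tau\rfloor$. If $R<2$, then $E^{1/j}\le C\tau$ and Proposition 1 suffices. Otherwise, the left side of (3) is at most
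$$\tau^{-\alpha(j-\beta)/j}\,\tau^{1-(j-\beta)}\le1 .$$
Case (a) then gives $N\le C(R\tau E)^{-M}\le CE^{-M(1+1/j)}$.

2. Put $j=\lceil\beta\rceil$ and $R=\lfloor\tau^{-\gamma}\rfloor$, with $\alpha\gamma\le\beta-j+1$. Then (3) holds. If $\beta<j$, require also $j(1-\gamma)>\beta$, so that case (a) applies for small $\tau$. If $\beta=j$, require $(j+2)\gamma<1$. Case (b) then applies, and $n_j\le M-1$. In both cases we gain at least a factor $R$. ∎

*Remark 4.* If $j=\lceil\beta\rceil$ is resonant, Theorem 1 shows that every possible saving satisfies $\gamma\le M(j-\beta)/j<M/\beta$.

### 2.6 The bistable equation

**Proposition 3.** *Consider (1) with $f(y)=y(1-y)(y-\theta)$, $0<\theta<1$, $M\ge3$ and $|U|\ge2$. Assume (H).*

1. *If only one of the two boundary values varies in $U$, then $j$ is resonant if and only if $j\ge M$.*
2. *If $U$ is not contained in a line, then $j$ is resonant if and only if $j\ge M/2$.*
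3. *In all other cases, every $j\ge\lfloor M/2\rfloor+5$ is resonant.*

*Proof.* See Appendix 1. ∎

**Example 1.** Example 1 of [1] has $\sigma=1$, $L=4$, $\theta=0.3$, $M=5$, and $u_0=u_L\in\{0,0.2,\dots,1\}$. We keep these data and let $\tau$ vary. The coefficients are rational. The cube $S$ is invariant, since no field points outwards on its faces. Adding the maximum of $f'$ to the largest eigenvalue of the diffusion matrix, we can take
$$\lambda=\tfrac13(1-\theta+\theta^2)-\tfrac94(2-\sqrt3)<-0.33 .$$
So (H) holds. Appendix 2 shows that $j$ is resonant if and only if $j\ge4$.

For $E=\tau^\beta$, the grid size $(\tau E)^{-5}$ is therefore optimal up to a constant exactly when $\beta\in\{4,5,6,\dots\}$. For instance, the least size is of order $\tau^{-25}$ at precision $\tau^4$, and of order $\tau^{-30}$ at precision $\tau^5$. At precision $\tau^{4.5}$, it is $O(\tau^{-27.5+\gamma})$ for some $\gamma>0$.

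*Remark 5.* If $f$ is affine, each $\mathfrak g_{j+1}$ consists of constant fields and has dimension at most 2. For $M\ge3$ there is then no resonant integer, and under (H) the grid can be improved for every $\beta>0$. The optimality of the grid in Example 1 is thus due to the nonlinearity.

## 3 Final Remarks

For rational polynomial systems with a negative OSL constant on an invariant cube, we have determined all exponents $\beta>0$ for which the uniform grid is, up to a constant, a smallest graph of precision $\tau^\beta$. At a resonant integer, short patterns produce displacements of the size of one cell in every direction, and the graph has to record them. Between two integers, at most points, short patterns produce only displacements much larger or much smaller than a cell, and rounding can be postponed.

These results are asymptotic in $\tau$ for a fixed system. The constants depend on $M$ and $j$, and we do not claim that the construction of Section 2.5 is useful for the parameter values of [1]. We have not determined the exact exponent of $N(\tau,\tau^\beta)$ outside the intervals of Theorem 2(1).

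## Appendix 1: Proof of Proposition 3

Let $F$ be the field of one fixed mode, and put $\mathsf AX=[X,F]$. Let $V\subset\operatorname{span}(e_1,e_M)$ be the span of the constant fields $f_u-F$. Then
$$\mathfrak g_2=\mathsf AV,\qquad \mathfrak g_{n+1}=\mathsf A\mathfrak g_n+[V,\mathfrak g_n]. \tag{6}$$

We use the variables $x_i=y_i-(1+\theta)/3$. The diagonal entries of the Jacobian of $F$ are $G(x_i)$, where $G(x)=\kappa-3x^2$ for a constant $\kappa$. This constant is a diagonal entry at an interior point of $S$, so $\kappa\le\lambda<0$. Writing components as superscripts, with $X^0=X^{M+1}=0$, we have
$$(\mathsf AX)^i=a(X^{i-1}+X^{i+1})+G(x_i)X^i-F(X^i). \tag{7}$$
Let $p$ be a polynomial in one variable. Induction on $l$ shows that $\mathsf A^l(p(x_1)e_1)$ vanishes beyond coordinate $l+1$, and that
$$\big(\mathsf A^l(p(x_1)e_1)\big)^{l+1}=a^lp(x_1)\quad(l<M),\qquad(\mathsf A^le_1)^l=a^{l-1}\sum_{i\le l}G(x_i)\quad(1\le l\le M). \tag{8}$$
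The mirror statements hold at the right end.

**Fields supported at the ends.** Up to reflection, $V$ contains a field $b=e_1+\nu e_M$. Consider the fields $p(x_1)e_1+\nu^sp(x_M)e_M$ with $s\ge1$. One of them is $[b,\mathsf Ab]\in\mathfrak g_3$, with $p=-6x$.

Since $M\ge3$, bracketing with $b$ or with $\mathsf Ab$ preserves this form. The first operation replaces $p$ by $p'$ and adds 1 to the length. The second replaces $p$ by $Gp'-G'p$ and adds 2 to the length. With $\bar G=\kappa+3x^2$, the second operation acts by
$$1\mapsto6x,\qquad x\mapsto\bar G,\qquad\bar G\mapsto12\kappa x .$$
As $\kappa\neq0$, we obtain the following polynomials, up to nonzero factors.

| length | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| $p$ | $x$ | $1$ | $\bar G$ | $x$ | $1,\ x$ | $1,\ \bar G$ | $x,\ \bar G$ |

Each entry recurs three lengths later, through $1\to x\to1$, $\ x\to1\to x$ or $\bar G\to x\to\bar G$. So every length at least 3 provides a nonzero $p$. Every length at least 6 provides a nonconstant $p$, and every length at least 7 provides two independent ones.

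**Necessity in cases 1 and 2.** Here we may take $V=\mathbb Re_1$ or $V=\operatorname{span}(e_1,e_M)$. The *depth* of a node is its distance to the nearest node on which the control acts. Let $\mathcal W_d$ be the space of fields supported at depth at most $d$, with $\mathcal W_{-1}=0$.

We claim that $\mathfrak g_{j+1}\subset\mathsf A^jV+\mathcal W_{j-2}$. For $j=1$ this is (6). The induction step uses
$$\mathsf A\mathcal W_d\subset\mathcal W_{d+1},\qquad[V,\mathcal W_d]\subset\mathcal W_d,\qquad[V,\mathsf A^jV]\subset\mathcal W_{j-1}.$$
The last inclusion holds because, by (8), the components of $\mathsf A^jV$ at depth at least $j$ are constant. The claim gives $n_j\le j\dim V$, which proves necessity.

**Sufficiency in case 1.** Let $j\ge M$ and take $\nu=0$. For $0\le l\le\min(j-2,M-1)$, apply $\mathsf A^l$ to a nonzero field $p(x_1)e_1\in\mathfrak g_{j+1-l}$. By (8), at a generic point these fields span $e_1,\dots,e_{\min(j-1,M)}$. If $j=M$, add $\mathsf A^Me_1$, whose last component is a nonzero polynomial by (8).

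**Sufficiency in case 2.** Let $2j\ge M$. The same construction from both ends gives all directions of depth at most $j-2$. This suffices if $M\le2j-2$. If $M=2j-1$, the middle direction is supplied by $\mathsf A^je_1$. If $M=2j$, use $\mathsf A^je_1$ and $\mathsf A^je_M$. Their determinant on the two middle coordinates is
$$a^{2j-2}\Big(\sum_{i\le j}G(x_i)\sum_{i>j}G(x_i)-a^2\Big)\not\equiv0 .$$

**Case 3.** Now $\nu\ne0$. For $l<\lfloor M/2\rfloor$, we have $j+1-l\ge7$. Apply $\mathsf A^l$ to two end fields of this length with independent polynomials $p,q$. The results are supported at depth at most $l$. Their determinant on the coordinates $l+1$ and $M-l$ is
$$a^{2l}\big(\nu^{s'}p(x_1)q(x_M)-\nu^sq(x_1)p(x_M)\big)\not\equiv0 .$$
If $M$ is odd, take also $l=\lfloor M/2\rfloor$, with a nonconstant $p$ at length $j+1-l\ge6$. The middle component is then $a^l(p(x_1)+\nu^sp(x_M))\not\equiv0$. These $M$ fields of $\mathfrak g_{j+1}$ form a block triangular matrix with nonzero determinant. ∎

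## Appendix 2: The resonant integers of Example 1

Here $M=5$ and $V=\mathbb Rb$ with $b=e_1+e_5$. By (6), the spaces $\mathfrak g_2,\mathfrak g_3,\mathfrak g_4$ have dimension at most $1,2,4$. So $1,2,3$ are not resonant.

The table of Appendix 1 gives $b\in\mathfrak g_4$. By (6), it follows that $\mathfrak g_n\subset\mathfrak g_{n+3}$ for $n\ge2$. It remains to find five fields with nonzero determinant in each of $\mathfrak g_5,\mathfrak g_6,\mathfrak g_7$.

Write $\langle p\rangle=p(x_1)e_1+p(x_5)e_5$, $\ B_l=\mathsf A^lb$ and $Y=[B_1,B_2]$. We use the following fields.

| | first pair | second pair | last field |
|---|---|---|---|
| $\mathfrak g_5$ | $\mathsf A^2\langle x\rangle,\ \langle\bar G\rangle$ | $B_1,\ Y$ | $B_4$ |
| $\mathfrak g_6$ | $\mathsf A^3\langle x\rangle,\ \langle x\rangle$ | $\mathsf A\langle\bar G\rangle,\ [b,Y]$ | $B_2$ |
| $\mathfrak g_7$ | $b,\ \langle x\rangle$ | $\mathsf A\langle x\rangle,\ [B_1,Y]$ | $\mathsf A^2\langle\bar G\rangle$ |

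Formula (7) gives
$$B_1=\langle G\rangle+a(e_2+e_4),\qquad B_2^2=a\big(G(x_1)+G(x_2)\big),\qquad B_2^3=2a^2 .$$
Neither $B_1$ nor $B_2$ depends on $x_3$. As polynomials in $x_3$, we also get from (7)
$$\begin{aligned}
\mathsf A^2\langle x\rangle&=a^2x_3\,b+O(1),&\qquad\mathsf A^3\langle x\rangle&=a^2x_3^3\,b+O(x_3^2),\\
B_3&=-6a^2x_3^2\,e_3+O(x_3),&B_4&=6a^2x_3^4\,e_3+O(x_3^3).
\end{aligned}$$
The other fields in the first two rows do not depend on $x_3$. By taking the leading coefficient in $x_3$ of the determinant, we may therefore replace $\mathsf A^2\langle x\rangle$ and $\mathsf A^3\langle x\rangle$ by $b$, and $B_4$ by $e_3$.

All three matrices are now block triangular for the coordinate groups $\{1,5\},\{2,4\},\{3\}$. We check the diagonal blocks.

- The first block comes from two independent polynomials, $(1,\bar G)$ or $(1,x)$, evaluated at $x_1$ and $x_5$. Its determinant is nonzero.
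- For the second block, we compute the second components; the fourth components are their mirror images:
$$\begin{aligned}
B_1^2&=a,& Y^2&=a\big((GG')(x_1)-6ax_2\big),\\
(\mathsf A\langle\bar G\rangle)^2&=a(3x_1^2+\kappa),&[b,Y]^2&=6a(9x_1^2-\kappa),\\
(\mathsf A\langle x\rangle)^2&=ax_1,&[B_1,Y]^2&=6a\big(G(x_1)(9x_1^2-\kappa)-a^2\big).
\end{aligned}$$
In the first line, the determinant is $a(Y^4-Y^2)\not\equiv0$. Each of the other lines contains two independent polynomials in $x_1$, because $\kappa\neq0$, so its determinant is nonzero too.
- The last block is $1$, $\ 2a^2$ or $a^2(\bar G(x_1)+\bar G(x_5))$.

Hence $4,5,6$ are resonant, and so is every $j\ge4$. ∎
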